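\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{separation}{Separation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Amplifying the Edge of Tangent Kernels:\\ A Tight Trade-off with Differentiable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach, Kamath, Abbe and Srebro showed that when gradient descent succeeds under a known input distribution, an average of tangent kernels has a small edge over null prediction. We determine how far this edge can be raised by enlarging the kernel. If $T$ steps with relative gradient accuracy $\rho$ reach zero square loss, then for every $d\ge\mathrm{poly}(T/\rho)$ the best edge that can be guaranteed with $d$ features is
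\[
\Theta\left(\min\left\{1,\ \frac{\rho^2\log d}{\log(2+T/\log d)}\right\}\right).
\]
Tangent features attain this edge, however many parameters the model has. In particular, $\exp(\Theta(\rho^{-2}\log(2+T\rho^2)))$ features suffice to match gradient descent, and may be needed. The guarantee extends to a class of losses that cannot be enlarged among regular convex losses. We also give a version that does not depend on $T$, for smooth objectives, and a version for Gaussian gradient noise.
\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) \cite{jacot} replaces a differentiable model by its linearization. Gradient descent on the model itself can do much better than this linearization, and better than any kernel of moderate size. Malach, Kamath, Abbe and Srebro \cite{mkas} showed that kernels nevertheless retain part of its success.

Write $\rho$ for the accuracy of the gradients relative to the scale of the model, and consider the square loss. Their Theorem~1 says that if gradient descent improves on an unbiased initialization, then the NTK has an edge of $\rho^2/2$ over null prediction. Their Theorem~2 allows any initialization, provided the input distribution is known. If $T$ steps on a model with $p$ parameters achieve edge $\gamma$, it gives an average of $T+1$ tangent kernels, of rank at most $(T+1)(p+1)$, with edge
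\begin{equation}\label{eq:old}
\min\{\gamma/(T+1),\ \rho^2/2\}.
\end{equation}
This describes one kernel, of one size, and its edge stays far below that of gradient descent. It leaves open the following question.

\begin{center}
\emph{How much of the success of gradient descent can a kernel of a given size recover,\\ and how large must the kernel be to recover all of it?}
\end{center}

\paragraph{Our Contributions.}
We answer this up to constant factors in the edge. Our main result, Theorem~\ref{thm:main}, shows that for every $k\ge1$ and $\delta\in(0,1)$, an average of at most $(11/\sqrt\delta)^{k-1}\binom{T+k}{k}$ tangent kernels, chosen without labels, has edge
\begin{equation}\label{eq:new}
\min\{\gamma,\ (1-\delta)\,k\rho^2/2\}.
\end{equation}
Thus any constant multiple of $\rho^2$, up to $\gamma$, is available from polynomially many tangent kernels. For $k$ of order $\gamma/\rho^2$, the kernel is as accurate as gradient descent. The number of tangent kernels does not depend on $p$, and the rank can be made independent of $p$ as well.

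Section~\ref{sec:hard} constructs problems on which no kernel, tangent or otherwise, improves on \eqref{eq:new} by more than a constant factor. Together these results give the full trade-off (Theorem~\ref{thm:curve}) and the largest possible benefit of gradient descent over kernels (Corollary~\ref{cor:match}).

Section~\ref{sec:amplify} also contains two extensions. For a smooth objective and a stable stepsize, Theorem~\ref{thm:smooth} removes the dependence on $T$. For Gaussian rather than worst-case gradient errors, Theorem~\ref{thm:gauss} gives an edge that grows as the \emph{square} of the logarithm of the number of trajectories used.

Section~\ref{sec:limits} shows that the assumptions of Theorem~\ref{thm:main} are needed. If the input distribution is unknown, even exponentially large kernels may be held to edge $O(\rho^2)$, although the initialization is unbiased. This closes the gap between $\rho^2$ and $\rho$ that \cite{mkas} left for their Theorem~1. For a regular convex loss outside our class, the edge can be exponentially small even with a known input distribution. Table~\ref{tab} collects the results.

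\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Malach et al.\ \cite{mkas} & This paper\\
\midrule
Known inputs: edge at rank $d$ & \eqref{eq:old}, at rank $(T+1)(p+1)$ & $\Theta\big(\min\{1,\frac{\rho^2\log d}{\log(2+T/\log d)}\}\big)$ (Thm.~\ref{thm:curve})\\
Known inputs: rank to match GD & --- & $\exp\Theta(\rho^{-2}\log(2+T\rho^2))$ (Cor.~\ref{cor:match})\\
Known inputs: losses covered & square loss & correlational losses (Thm.~\ref{thm:main}, Sep.~\ref{sep:loss})\\
Unknown inputs, unbiased init. & NTK edge $\Omega(\rho^2)$ and $O(\rho)$ & $\Theta(\rho^2)$, up to exponential rank (Sep.~\ref{sep:marginal})\\
\bottomrule
\end{tabular}
\caption{What the success of gradient descent (GD) implies for kernels, in the worst case over learning problems.}
\label{tab}
\end{table}

\section{Models, Losses and Tangent Kernels}\label{sec:prelim}

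We use the framework of \cite{mkas}. A source distribution $\D$ on $\X\times\mathcal Y$ has input marginal $\D_\X$, and $\LL_\D(h)=\E\,\ell(h(x),y)$. The \emph{edge} of $h$ is $\LL_\D(0)-\LL_\D(h)$. Throughout, $\ell\ge0$, the derivative $\ell'$ in the first argument is $H$-Lipschitz, and $\LL_\D(0)<\infty$. A \emph{learning problem} is a family of source distributions. Norms and inner products of functions are those of $L^2(\D_\X)$, and $\log$ has base $2$.

\paragraph{Differentiable Learning.}
A model $f_\theta(x)$ is differentiable in $\theta\in\R^p$ and has finite scale $C_f^2=\sup_{\theta,x}(f_\theta(x)^2+\|\nabla_\theta f_\theta(x)\|^2)$. From an initialization $\theta_0$, gradient descent takes the steps
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\big(\nabla_\theta\LL_\D(f_{\theta_t})+\zeta_t\big).
\end{equation}
We say that $\tau$-approximate gradient descent \emph{ensures error $\varepsilon$} if $\LL_\D(f_{\theta_T})\le\varepsilon$ for all errors with $\|\zeta_t\|\le\tau$. The initialization is \emph{unbiased} if $f_{\theta_0}\equiv0$.

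\paragraph{Losses.}
Put $\psi(y)=-\ell'(0,y)$. Call $\ell$ \emph{correlational} if there are continuous functions $b_0,b_1$ with
\[
\ell'(u,y)=b_0(u)-b_1(u)\psi(y).
\]
The square loss $\frac12(u-y)^2$ and the logistic loss are correlational with $b_1\equiv1$. Every loss on two labels with non-constant $\psi$ is correlational, since $1$ and $\psi$ then span all functions of the label.

\paragraph{The Tangent Kernel.}
For a correlational loss define
\[
\phi_\theta(x)=\big(f_\theta(x),\ b_1(f_\theta(x))\nabla_\theta f_\theta(x)\big),\qquad
K_\theta(x,x')=\ip{\phi_\theta(x)}{\phi_\theta(x')},
\]
and let $C=\sup_{\theta,x}\|\phi_\theta(x)\|$ and $\rho=\tau/C$. When $b_1\equiv1$, $K_\theta$ is exactly the tangent kernel of \cite{mkas}, and $C=C_f$. Otherwise the gradient features are reweighted by $b_1$.

For any kernel $K$ with feature map $\phi$ and radius $R_K=\sup_x\|\phi(x)\|$, let
\[
\F(K,B)=\{x\mapsto\ip{\xi}{\phi(x)}:\ \|\xi\|R_K\le B\}.
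\]
When we constrain the rank of a kernel, we allow all linear combinations of its features.

\paragraph{Two Basic Facts.}
Let $g(x)=\E[\psi(y)\mid x]$. Smoothness and nonnegativity give $\psi(y)^2\le2H\ell(0,y)$, so $\|g\|^2\le2H\LL_\D(0)$. Define an operator $J_\theta:\R^p\to L^2(\D_\X)$ and a vector $A(\theta)$ by
\[
J_\theta\xi=b_1(f_\theta)\ip{\xi}{\nabla_\theta f_\theta},\qquad A(\theta)=\E[b_0(f_\theta)\nabla_\theta f_\theta].
\]
Neither depends on the labels, and the Hilbert--Schmidt norm of $J_\theta$ is at most $C$. By dominated convergence,
\begin{equation}\label{eq:grad}
\nabla_\theta\LL_\D(f_\theta)=A(\theta)-J_\theta^*g .
\end{equation}
For $v\in L^2(\D_\X)$ put $\Phi(v)=\ip vg-\frac12\|v\|^2=\frac12(\|g\|^2-\|g-v\|^2)$. From $\ell(u,y)\le\ell(0,y)-u\psi(y)+\frac H2u^2$ we get
\begin{equation}\label{eq:phi}
\LL_\D(v/H)\le\LL_\D(0)-\Phi(v)/H .
\end{equation}

\section{Problems on Which Every Kernel Has a Small Edge}\label{sec:hard}

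We first identify the edge to aim for. This section uses the square loss with labels $\pm1$. Call a problem \emph{$(\rho,T)$-learnable} if its sources share one input marginal, and some model, initialization and stepsize ensure zero error on all of them, with $\tau/C_f\ge\rho$ and a number of steps that is at most $T$. Write
\[
\kappa(d,T)=\frac{\log d}{\log(2+T/\log d)} .
\]

\paragraph{The Learning Problem.}
The label is a majority of $N$ independent votes, with $N$ odd. Of these, $k\le N$ are public and identify the target. The others are parities that differ from target to target.

Let $W$ be a finite set. Assign to its elements distinct non-constant parities $\chi_w$ on $\lceil\log(|W|+1)\rceil$ bits. The input $x=(z,z_{k+1},\dots,z_N)$ is uniform on a Boolean cube, and under $\D_w$ the label is
\begin{equation}\label{eq:maj}
y_w(x)=\mathrm{Maj}\big(s_w(z),\chi_w(z_{k+1}),\dots,\chi_w(z_N)\big).
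\end{equation}
Here $s_w(z)$ is uniformly distributed on $\{\pm1\}^k$. We use two choices.
\begin{itemize}
\item \emph{The sign problem.} Take $z\in\{\pm1\}^k$ and let $s_w(z)$ be the coordinatewise product of $w$ and $z$. The set $W\subseteq\{\pm1\}^k$ is a code with $|W|\ge e^{k/8}$ and Hamming distance at least $k/4$. A greedy choice gives such a code, by Hoeffding's inequality.
\item \emph{The search problem.} Take $z\in\{\pm1\}^{k\times m}$ with $m\ge2$, $W=[m]^k$ and $s_w(z)=(z_{1,w_1},\dots,z_{k,w_k})$.
\end{itemize}

\paragraph{The Differentiable Model.}
Each vote has correlation
\[
\alpha_N=2^{-(N-1)}\binom{N-1}{(N-1)/2}\in\Big[\frac1{2\sqrt N},\frac1{\sqrt N}\Big]
\]
with the label. The model reads the correlations of the coordinates of $z$, recovers $w$, and outputs $y_w$. A kernel can capture the public votes, but these are worth an edge of only $k/N$. The next two claims are proved in Appendices~\ref{app:gd} and~\ref{app:ker}.

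\begin{claim}\label{cl:gd}
There is an absolute constant $c_0\in(0,1]$ such that both problems are learned to zero error with $\tau/C_f\ge c_0/\sqrt N$. The sign problem takes one step from an unbiased initialization, with $p=k$. The search problem takes $km+1$ steps, with $p=O(k\log m)$.
\end{claim}

\begin{claim}\label{cl:ker}
Averaged over $w\in W$, the best edge on $\D_w$ is at most $k/N+d/|W|$ for a kernel of rank $d$. It is at most $k/N+B/\sqrt{|W|}$ for a class $\F(K,B)$ of any rank.
\end{claim}

These bounds hold on average over $w$ for each kernel. For any distribution over kernels, they therefore bound the expected edge on some $\D_w$.

\begin{separation}\label{sep:curve}
Let $\rho\le c_0$, $T\ge1$ and $d\ge(3(T+1)/\rho^2)^2$. There is a learning problem such that:
\begin{itemize}
\item {[Gradient Descent]} It is $(\rho,T)$-learnable.
\item {[Kernels]} Every randomized kernel of rank at most $d$, or of any rank with norm $B\le\sqrt d$, has expected edge $O(\rho^2\kappa(d,T))$ on some source.
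\end{itemize}
\end{separation}

\begin{proof}
Let $N$ be the largest odd integer not exceeding $c_0^2/\rho^2$. Then $N=\Theta(\rho^{-2})$ and $N\le\sqrt d$. Put $\vartheta=2+T/\log d$ and $\kappa=\kappa(d,T)$. We have $\kappa\ge1$ because $d\ge T+2$. We choose $k=O(\kappa)$ so that $|W|\ge d^2$.

If $T\le32\log d$, then $\kappa\ge\frac16\log d$. Use the sign problem with $k=\lceil16\ln d\rceil$.

Otherwise $\vartheta>34$. Use the search problem with $k=\lceil4\kappa\rceil\le\log d$ and $m=\lfloor(T-1)/k\rfloor$. Then $m\ge T/k-1\ge\vartheta-3\ge\sqrt\vartheta$, so $m^k\ge\vartheta^{2\kappa}=d^2$.

If $k\le N$, Claims~\ref{cl:gd} and~\ref{cl:ker} give learnability and an edge of at most $(k+1)/N=O(\rho^2\kappa)$. If $k>N$, then $\rho^2\kappa=\Omega(1)$ and any learnable problem will do, since no edge exceeds $1/2$.
\end{proof}

\section{Amplifying the Edge of the Tangent Kernel}\label{sec:amplify}

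We now show that the edge permitted by Separation~\ref{sep:curve} is always available.

\subsection{With Approximate Gradients}

\begin{theorem}\label{thm:main}
Fix a correlational loss, a model $f$, parameters $\theta_0,\eta,\tau,T$ and an input distribution $\D_\X$. For every integer $k\ge1$ and $\delta\in(0,1)$ there is a set $\Theta_k\subset\R^p$ of size at most
\[
M_k=(11/\sqrt\delta)^{k-1}\binom{T+k}{k}
\]
whose average tangent kernel $K=|\Theta_k|^{-1}\sum_{\theta\in\Theta_k}K_\theta$ has the following property. For every $\D$ with marginal $\D_\X$ on which $\tau$-approximate gradient descent ensures error $\varepsilon$, some $h\in\F(K,B)$ satisfies
\[
\LL_\D(h)\le\max\Big\{\varepsilon,\ \LL_\D(0)-(1-\delta)\frac{k\rho^2}{2H}\Big\},
\qquad\text{where}\quad
B=\sqrt{M_k}\,\max\Big\{C,\ 2k\sqrt{\tfrac{\LL_\D(0)}{\delta H}}\Big\}.
\]
If $|\psi|\le G$, these predictors all lie in one space of dimension at most $M_k(1+2G^2/\rho^2)$.
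\end{theorem}

The proof runs gradient descent on a guess $v$ for $g$. The trajectory used in \cite{mkas} is the one with $v=0$. When the guess gives an invalid gradient, we correct it and continue, following the idea of Feldman's boosting argument for statistical queries \cite{feldman}. The kernel must anticipate every possible sequence of corrections, and each correction is a direction in a space of dimension up to $p$. The next lemma lets us use a direction in a $j$-dimensional space only when it gains $j$ times as much. The description length of the corrections is then proportional to the gain.

\begin{lemma}\label{lem:spec}
Let $J:\R^p\to L^2(\D_\X)$ have squared nonzero singular values $\lambda_1\ge\lambda_2\ge\cdots$, with $\sum_i\lambda_i\le C^2$, and left singular functions $e_1,e_2,\dots$. If $\|J^*r\|>\tau=\rho C$, there is $j\ge1$ with
\[
\sum_{i\le j}\ip r{e_i}^2>(1-\delta/2)\,j\rho^2\qquad\text{and}\qquad \lambda_j>\lambda_*:=\frac{\delta\tau^2}{2\|r\|^2}.
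\]
\end{lemma}

\begin{proof}
Let $j(s)=|\{i:\lambda_i>s\}|$, so that $\int_0^\infty j(s)\,ds=\sum_i\lambda_i$. If there were no such index, then
\[
\|J^*r\|^2=\int_0^\infty\sum_{i\le j(s)}\ip r{e_i}^2\,ds
\le\lambda_*\|r\|^2+(1-\delta/2)\rho^2\int_{\lambda_*}^\infty j(s)\,ds\le\tau^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The set $\Theta_k$.} Fix a singular value decomposition of each $J_\theta$. For $1\le j\le\operatorname{rank}J_\theta$, fix a $\sqrt{\delta/2}$-net $\mathcal N_{\theta,j}$ of unit vectors for the unit sphere of $\operatorname{span}(e_1,\dots,e_j)$. By the volume bound we may take $|\mathcal N_{\theta,j}|\le n_\delta^{\,j}$, where $n_\delta=\lceil1+\sqrt{8/\delta}\rceil$. Starting from $(\theta,v)=(\theta_0,0)$, allow two kinds of move:
\begin{itemize}
\item a \emph{step} replaces $\theta$ by $\theta-\eta(A(\theta)-J_\theta^*v)$;
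\item a \emph{correction of weight $j$} replaces $v$ by $v+\rho\sqrt{(1-\delta)j}\;e$, for some $e\in\mathcal N_{\theta,j}$.
\end{itemize}
Let $\Theta_k$ contain every $\theta$ reachable with at most $T$ steps and with corrections of total weight at most $k-1$. This definition makes no use of the labels.

Encode a step by one special letter. Encode a correction of weight $j$ by $j$ letters from an alphabet of size $n_\delta$, and mark the last of them. The resulting word determines the sequence of moves. Hence
\[
|\Theta_k|\le\sum_{i=0}^{k-1}\sum_{t=0}^T\binom{t+i}{i}(2n_\delta)^i
=\sum_{i=0}^{k-1}\binom{T+i+1}{i+1}(2n_\delta)^i
\le\binom{T+k}{k}(2n_\delta+1)^{k-1}\le M_k .
\]

\emph{The moves for a given source.} Fix $\D$. Suppose that fewer than $T$ steps have been made, and that the corrections so far have total weight $k_0<k$. Put $r=g-v$.

If $\|J_\theta^*r\|\le\tau$, make a step. By \eqref{eq:grad}, it is a valid step of $\tau$-approximate gradient descent on $\D$.

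Otherwise take $j$ from Lemma~\ref{lem:spec}. Let $e\in\mathcal N_{\theta,j}$ be closest to the normalized projection of $r$ on $\operatorname{span}(e_1,\dots,e_j)$. These two unit vectors have inner product at least $1-\delta/4$, so
\[
\ip er\ge(1-\delta/4)\,\rho\sqrt{(1-\delta/2)j}\ge\rho\sqrt{(1-\delta)j}.
\]
Put $j'=\min\{j,k-k_0\}$ and $s=\rho\sqrt{(1-\delta)j'}$, and add $se$ to $v$. This increases $\Phi(v)$ by
\begin{equation}\label{eq:gain}
s\ip er-s^2/2\ \ge\ s^2/2=(1-\delta)j'\rho^2/2 .
\end{equation}
If $k_0+j'<k$, then $j'=j$, the update was an allowed correction, and we continue. If $k_0+j'=k$, we stop.

Every parameter vector visited lies in $\Theta_k$. If $T$ steps are completed, take $h=f_\theta$, whose error is at most $\varepsilon$. Otherwise the numbers $j'$ sum to $k$. Then \eqref{eq:gain} gives $\Phi(v)\ge(1-\delta)k\rho^2/2$, and by \eqref{eq:phi} we may take $h=v/H$.

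\emph{The norm.} The kernel $K$ has feature map $|\Theta_k|^{-1/2}(\phi_\theta)_{\theta\in\Theta_k}$ and radius at most $C$. So $f_\theta\in\F(K,C\sqrt{M_k})$ for every $\theta\in\Theta_k$.

Since $\Phi(v)\ge0$ throughout, we always have $\|r\|\le\|g\|$. Each increment $se$ therefore equals $J_\theta\xi$ for some $\xi$ with
\[
\|\xi\|\le s/\sqrt{\lambda_j}\le\|g\|\sqrt{2j'/\delta}\,/\,C .
\]
Summing, and using $\sum\sqrt{j'}\le k$ and $\|g\|^2\le2H\LL_\D(0)$, gives $v/H\in\F(K,B)$.

\emph{The dimension.} Every index $j$ used satisfies $j\rho^2/2<\|r\|^2\le G^2$. So it suffices to keep, for each $\theta\in\Theta_k$, the function $f_\theta$ and at most $2G^2/\rho^2$ leading singular functions of $J_\theta$.
\end{proof}

Let $\mathcal E(\rho,T,d)$ be the supremum of the numbers $\gamma$ such that every $(\rho,T)$-learnable problem admits a kernel of rank at most $d$ with edge at least $\gamma$ on all its sources.

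\begin{theorem}\label{thm:curve}
For $\rho\le c_0$, $T\ge1$ and $d\ge(3(T+1)/\rho^2)^2$, we have, with absolute constants,
\[
\mathcal E(\rho,T,d)=\Theta\big(\min\{1,\ \rho^2\kappa(d,T)\}\big).
\]
The same holds for randomized kernels and their expected edge.
\end{theorem}

\begin{proof}
The upper bound is Separation~\ref{sep:curve}. For the lower bound, decrease $\tau$ to $\rho C_f$ and apply Theorem~\ref{thm:main} with $\delta=1/2$ and $G=H=1$. This gives edge $\min\{1/2,k\rho^2/4\}$ at rank at most $3M_k/\rho^2$, where
\begin{equation}\label{eq:Mk}
M_k\le\big(16e(1+T/k)\big)^k .
\end{equation}
The rank is at most $d$ for $k=1$, and also whenever $M_k\le\sqrt d$.

Put $\vartheta=2+T/\log d$. Then $T/\kappa=(\vartheta-2)\log\vartheta\le\vartheta^2-1$, so $16e(1+32T/\kappa)\le512e\,\vartheta^2\le\vartheta^{13}$. The right side of \eqref{eq:Mk} increases with $k$. For $k\le\kappa/32$ it is therefore at most $\vartheta^{13\kappa/32}\le\sqrt d$. Take $k=\max\{1,\lfloor\kappa/32\rfloor\}\ge\kappa/64$.
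\end{proof}

\begin{corollary}\label{cor:match}
Consider the square loss with labels $\pm1$, a known input distribution, $T\ge1$, and $\rho$ below an absolute constant. Some kernel of rank
\[
\exp\big(O(\rho^{-2}\log(2+T\rho^2))\big)
\]
attains, on every source with that marginal, any error that gradient descent ensures. Conversely, some $(\rho,T)$-learnable problem requires rank $\exp(\Omega(\rho^{-2}\log(2+T\rho^2)))$ even for edge $1/10$.
\end{corollary}

\begin{proof}
For the first part, use Theorem~\ref{thm:main} with $\delta=1/2$ and $k=\lceil2/\rho^2\rceil$, together with \eqref{eq:Mk}.

For the second, take $N$ as in Separation~\ref{sep:curve} and $k=\lfloor N/20\rfloor$. Use the sign problem if $T\le2k$, and the search problem with $m=\lfloor(T-1)/k\rfloor$ otherwise. In both cases $\log|W|=\Omega(k\log(2+T/k))$. By Claim~\ref{cl:ker}, edge $1/10$ requires $d\ge|W|/20$.
\end{proof}

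\begin{remark}[A single tangent kernel]
For $k=1$ the factor $1-\delta$ is unnecessary. Suppose gradient descent ensures edge $\gamma>0$, and follow the trajectory with $v=0$. Either its last predictor has edge $\gamma$, or $\|J_\theta^*g\|>\tau$ at one of its first $T$ points. In the second case, the vector $\xi$ of length $\tau/C^2$ along $J_\theta^*g$ has $\Phi(J_\theta\xi)\ge\rho^2/2$. So the average kernel has edge $\min\{\gamma,\rho^2/(2H)\}$. Now give the last point a probability proportional to $1/\gamma$, and each other point a probability proportional to $2H/\rho^2$. The tangent kernel at this one random point has expected edge at least $(1/\gamma+2HT/\rho^2)^{-1}$.

The March 2021 version of \cite[Theorem~2]{mkas} states the edge \eqref{eq:old} also for one random tangent kernel. Its proof uses the smaller value $\rho^2/(2(T+1)^2)$ in place of $\rho^2/2$, and some loss in $T$ is unavoidable. Indeed, in the search problem with $k=2$ and $m=N$, \eqref{eq:old} is of order $1/N$. But by \eqref{eq:small} below, a random kernel of rank $p+1=O(\log N)$ has expected edge $O(N^{-2}\log N)$ on some source. Our bound for one tangent kernel is thus tight there up to a logarithm.
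\end{remark}

\subsection{With Any Number of Small Steps}

Bounds that depend on $T$ become vacuous as $\eta\to0$ and $T\to\infty$. For a smooth objective this can be avoided.

\begin{theorem}\label{thm:smooth}
Fix $\beta,L_0>0$ and $\eta\le1/\beta$. Consider only sources for which $\nabla_\theta\LL_\D(f_\theta)$ is $\beta$-Lipschitz in $\theta$ and $\LL_\D(f_{\theta_0})\le L_0$. Then Theorem~\ref{thm:main} holds with $\rho/4$ in place of $\rho$, and with $T$ replaced in $M_k$ by $\lfloor32\beta L_0/\tau^2\rfloor+1$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with threshold $\tau/4$ for corrections, and replace a step by a \emph{phase}. A phase computes $u=A(\theta)-J_\theta^*v$. If $\|u\|\le3\tau/4$, the run ends. Otherwise the phase applies $\theta\leftarrow\theta-\eta u$ for $n=\lceil\tau/(4\beta\eta\|u\|)\rceil$ consecutive steps, or until $T$ steps have been made in all. A phase uses no labels, so we only need to check validity and count the phases.

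For the given source, a phase starts only when $u$ is within $\tau/4$ of the true gradient. If $\|u\|\le3\tau/4$, zero is a valid gradient estimate for all remaining steps. The current $\theta$ is then a possible output. Otherwise $u$ is used only within distance $\tau/(4\beta)$ of the start of the phase, where it remains within $\tau/2$ of the true gradient.

For a complete phase put $s=n\eta$. Then $\beta s\le1$. This is clear for $n=1$, and for $n\ge2$ we have $s\le2(n-1)\eta<\tau/(2\beta\|u\|)<1/\beta$. The phase lowers the loss by at least
\[
s\|u\|\big(\|u\|-\tau/4\big)-\tfrac12\beta s^2\|u\|^2\ \ge\ \frac{s\|u\|^2}6\ \ge\ \frac{\tau^2}{32\beta}.
\]
So there are at most $32\beta L_0/\tau^2$ complete phases, and at most one other.
\end{proof}

\subsection{With Gaussian Noise}

The preceding proofs choose the errors $\zeta_t$. If instead these are independent $\mathcal N(0,\sigma^2I_p)$ vectors, the noise itself can drive the corrections.

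\begin{theorem}\label{thm:gauss}
Fix a correlational loss, $f,\theta_0,\eta,T,\D_\X$ and $\sigma,\Lambda>0$. There is a random sequence $\theta_0,\dots,\theta_T$, whose law depends only on these data, with the following property. Let $\D$ have marginal $\D_\X$, and suppose that \eqref{eq:gd} with Gaussian noise has final error at most $\varepsilon$ with probability $\pi$. Then, with probability at least $\pi e^{-\Lambda}$, some linear combination $h$ of the features $\phi_{\theta_0},\dots,\phi_{\theta_T}$ satisfies
\[
\LL_\D(h)\le\max\Big\{\varepsilon,\ \LL_\D(0)-\frac{\sigma^2\Lambda^2}{2HC^2T}\Big\}.
\]
\end{theorem}

Taking $\Lambda=\frac12\ln n$, the average tangent kernel along $n$ independent sequences either matches the error $\varepsilon$ or has edge $\sigma^2\ln^2n/(8HC^2T)$, with probability at least $1-e^{-\pi\sqrt n}$.

\begin{proof}
Under a measure $\mathbb Q$, let $(I_s)_{0\le s\le T}$ be a standard Brownian motion in $\R^p$. Put $\alpha=\sigma\Lambda/(C^2T)$ and $v_0=0$. For integers $0\le t<T$ and $s\in[t,t+1]$, define
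\[
v_s=v_t+\alpha J_{\theta_t}(I_s-I_t),\qquad
\theta_{t+1}=\theta_t-\eta\Big(A(\theta_t)-\int_t^{t+1}J_{\theta_t}^*v_s\,ds-\sigma(I_{t+1}-I_t)\Big).
\]
This is the required sequence. Now fix $\D$, and set
\[
u_s=\sigma^{-1}J_{\theta_{\lfloor s\rfloor}}^*(g-v_s),\qquad
Z_s=\int_0^s\ip{u_{s'}}{dI_{s'}}-\frac12\int_0^s\|u_{s'}\|^2ds' .
\]
The process $u$ is progressively measurable, and $\|u_s\|$ is at most a constant times $1+\max_{s'\le s}\|I_{s'}\|$. Under this growth condition $e^Z$ is a martingale \cite[Corollary~3.5.16]{ks}. By Girsanov's theorem, $\widetilde I_s=I_s-\int_0^su_{s'}\,ds'$ is a Brownian motion under $\mathbb P=e^{Z_T}\mathbb Q$. Substituting gives
\[
\theta_{t+1}=\theta_t-\eta\big(A(\theta_t)-J_{\theta_t}^*g-\sigma(\widetilde I_{t+1}-\widetilde I_t)\big).
\]
By \eqref{eq:grad}, the sequence under $\mathbb P$ is exactly noisy gradient descent on $\D$.

It\^o's formula gives
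\[
d\Phi(v_s)=\alpha\sigma\ip{u_s}{dI_s}-\tfrac12\alpha^2\|J_{\theta_{\lfloor s\rfloor}}\|_{\rm HS}^2\,ds .
\]
Hence $\Phi(v_s)\ge\alpha\sigma Z_s-\alpha^2C^2T/2$ for all $s$. In particular, $Z_s=\Lambda$ implies $\Phi(v_s)\ge\sigma^2\Lambda^2/(2C^2T)$.

Let $s_*$ be the first time that $Z$ reaches $\Lambda$, or $T$ if it never does. Consider the event
\[
E=\{Z_{s_*}=\Lambda\}\cup\{s_*=T,\ \LL_\D(f_{\theta_T})\le\varepsilon\}.
\]
On $E$, one of $v_{s_*}/H$ and $f_{\theta_T}$ is a suitable $h$. The event is determined at time $s_*$, and it contains the success event of noisy gradient descent. By optional stopping,
\[
\pi\le\mathbb P(E)=\E_{\mathbb Q}\big[e^{Z_{s_*}}\mathbf 1_E\big]\le e^\Lambda\,\mathbb Q(E).\qedhere
\]
\end{proof}

The squared logarithm is optimal already for $T=1$. Take the sign problem with $k=\lceil16\ln d\rceil\le N\le d$. Its model (Appendix~\ref{app:gd}) has $C_f\le6$ and $\tau=\alpha_N/4$. With $\sigma=\tau/(2\sqrt k)$, Markov's inequality gives $\|\zeta_0\|\le\tau$, and so zero error, with probability at least $3/4$. Claim~\ref{cl:ker} bounds the edge at rank $d$ by $(k+1)/N=O((\sigma/C_f)^2\log^2d)$.

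\section{When the Edge Cannot Be Amplified}\label{sec:limits}

Theorem~\ref{thm:main} assumes a known input distribution and a correlational loss. We show that neither assumption can be dropped.

\subsection{With an Unknown Input Distribution}

With a biased initialization, \cite[Separation~4]{mkas} shows that the edge can be exponentially small. With an unbiased one, their Theorem~1 guarantees edge $\rho^2/2$, and one might hope to amplify it. This fails even after one step.

\begin{separation}\label{sep:marginal}
For every odd $N$ and every $n$, there is a problem with the square loss and labels $\pm1$ such that:
\begin{itemize}
\item {[Gradient Descent]} One step from an unbiased initialization, with $p=n$ and $\tau/C_f=\Omega(1/\sqrt N)$, ensures zero error.
\item {[Kernels]} Every randomized kernel of rank $d$ has expected edge at most $1/N+de^{-n/16}$ on some source.
\end{itemize}
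\end{separation}

\begin{proof}
Let $W\subseteq\{\pm1\}^n$ be a code with $|W|\ge e^{n/8}$ and distance at least $n/4$. Use \eqref{eq:maj} with one public vote $s_w(z)=z\in\{\pm1\}$. Append to the input an independent block $z'\in\{\pm1\}^n$, whose coordinates under $\D_w$ are independent with means $w_i/16$.

For $q(x)=zz'/\sqrt n$ we have $\E_{\D_w}[yq(x)]=\alpha_Nw/(16\sqrt n)$. So Lemma~\ref{lem:one} applies with $\Delta=\alpha_N/16$.

Fixing $z'$ turns the feature space of a rank-$d$ kernel into a space $V_{z'}$ of dimension at most $d$. By \eqref{eq:split}, the conditional edge is at most $1/N+\|P_{V_{z'}}R_w\|^2$, where the $R_w$ are orthogonal and have norm at most $1$. The density of $z'$ relative to the uniform distribution is at most $(17/16)^n\le e^{n/16}$. Pass to uniform $z'$ in the second term and average over $w$. Lemma~\ref{lem:bessel} then gives the bound $1/N+e^{n/16}d/|W|$.
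\end{proof}

\subsection{With Any Other Convex Loss}

Call a convex loss \emph{regular} if each $\ell(\cdot,y)$ attains its minimum and $\psi$ takes both signs. The Huber loss on real labels, for example, is regular but not correlational.

\begin{separation}\label{sep:loss}
Let $\ell$ be a regular convex loss that is not correlational. For every $n$ there is a problem with a fixed input distribution such that, with constants depending only on $\ell$:
\begin{itemize}
\item {[Gradient Descent]} With $p=O(n)$, $T=n+1$ and $\tau/C_f=\Omega(1/n)$, gradient descent ensures the least possible error, which has edge $\Omega(1)$.
\item {[Kernels]} For every randomized kernel $K$, the class $\F(K,B)$ has expected edge $O(B2^{-n/2})$ on some source.
\end{itemize}
\end{separation}

\begin{proof}
There is $u_*$ such that $\psi_*=-\ell'(u_*,\cdot)$ is not an affine function of $\psi$. Choose labels $y_1,y_2$ with $\psi(y_1)>0>\psi(y_2)$. Then choose $y_3$ so that $1,\psi,\psi_*$ are linearly independent on $\{y_1,y_2,y_3\}$. The distributions on these labels with $\E\psi=0$ form a non-degenerate segment, on which $\E\psi_*$ is not constant. So we can find $\nu_+,\nu_-$ with
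\[
\E_{\nu_\pm}\psi=0,\qquad\E_{\nu_\pm}\psi_*=\mu\pm\mu',\qquad\mu\ne0,\quad0<\mu'\le\tfrac12 .
\]
Let $Y_\pm$ be step functions on $[0,1)$ with distributions $\nu_\pm$. The input $(j,s,z_0,z)$ is uniform on $[n]\times\{\pm1\}\times[0,1)\times[0,1)^n$. For $w\in\{\pm1\}^n$, the label is
\[
y_w=Y_{sw_j}\big(z_0+\ip wz\bmod1\big).
\]

For $w\ne w'$ the two arguments of $Y$ are independent and uniform, because $w-w'$ is a nonzero integer vector. Conditioning on $(j,s)$ shows that the bounded functions $g_w=\psi(y_w)$ are orthogonal. By convexity, the edge of $h$ is at most $\ip h{g_w}$. Lemma~\ref{lem:bessel} now gives the kernel bound.

For gradient descent, we have $\E\psi_*(y_w)=\mu$. With $q_i=s\,\mathbf 1\{j=i\}$ we have $\E[\psi_*(y_w)q_i]=\mu'w_i/n$. Apply Lemma~\ref{lem:seq} with $\Delta=2\mu'/n$, where $h_w(x)$ is a fixed minimizer of $\ell(\cdot,y_w(x))$. By smoothness, the edge of $h_w$ is at least $\E_\nu\psi^2/(2H)$, where $\nu=(\nu_++\nu_-)/2$. This is positive, since $\nu_+$ and $\nu_-$ cannot both be concentrated on $y_3$.
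\end{proof}

\section{Survey of Related Results}\label{sec:survey}

\paragraph{Weak learning from statistical queries.}
The closest result is \cite[Theorem~2]{mkas}, from which we take the framework and the splitting \eqref{eq:grad} of the gradient. The link between statistical query (SQ) learning and small sets of weakly correlated functions goes back to Blum et al.\ \cite{blum} and Bshouty and Feldman \cite{bf}. Malach et al.\ \cite{myss} express it in terms of kernels. These results give an inverse-polynomial edge.

Feldman \cite[Theorems~3.2 and~3.4]{feldman} answers queries using a current hypothesis, and improves the hypothesis when an answer is wrong. The potential argument in Theorem~\ref{thm:main} is his. Enumerating his updates, after reducing each gradient to $O(p)$ scalar queries as in \cite{fgv}, would lead to $(Tp)^{O(k)}$ features for edge $\Omega(k\rho^2)$. Lemma~\ref{lem:spec} and the encoding of corrections remove $p$ and give the binomial count, which Separation~\ref{sep:curve} shows to be optimal up to constant factors in $k$. We know of no earlier determination of this trade-off.

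\paragraph{Noisy gradient descent.}
Comparing training with a trajectory that ignores the labels is the ``junk flow'' method of Abbe and Sandon \cite{as}. In the form given by Abbe and Boix-Adser\`a \cite{ab}, it forces a squared correlation of order $\sigma^2/(C^2T)$. This is the scale of Theorem~\ref{thm:gauss} at constant $\Lambda$. We let the likelihood ratio grow, and convert its growth into edge. Moving an estimate by the observation noise is an idea from filtering and from stochastic localization \cite{eldan}.

\paragraph{Losses and emulation.}
Joshi, Misiakiewicz and Srebro \cite{jms} note that gradients reduce to correlational queries for binary labels and for the square and cross-entropy losses. They show that other losses can be more powerful for learning juntas. Separation~\ref{sep:loss} builds on this observation, and gives an exponential gap for every regular convex loss that is not correlational. Lemma~\ref{lem:seq} is a variant of the emulation of SQ algorithms by Abbe et al.\ \cite{akmss}, adapted to errors that are not rounded away. Lemma~\ref{lem:bessel} is the standard orthogonality argument for kernels; see \cite{kms}.

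\paragraph{Distribution-free learning.}
Another line of work assumes that learning succeeds under every input distribution. Karchmer and Malach \cite{km} study random features for a typical target under this assumption. Patel \cite{patel} and Barzilai \cite{barzilai} separate distribution-free SQ learning and noisy gradient training, respectively, from dimension complexity. Our guarantees assume success on a single source and measure the edge, so they are not comparable with these results.

\section{Conclusion and Discussion}

Under a known input distribution, the weak learning guarantee of \cite{mkas} is the first point of a curve that ends at the accuracy of gradient descent itself. Each further edge of order $\rho^2$ multiplies the number of tangent kernels by $O(1+T/k)$. In the worst case, no other choice of features does better by more than a constant factor in the edge.

The models in our separations are built for the purpose and are not natural networks. It remains open whether standard architectures reach the bound of Corollary~\ref{cor:match}. For Gaussian noise we have shown optimality only at $T=1$, and we do not claim that the dependence on $\beta$ in Theorem~\ref{thm:smooth} is optimal.

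\appendix

\section{Proofs of Learnability by Gradient Descent}\label{app:gd}

Fix a continuously differentiable radial function $\omega:\R^p\to[0,1]$ with $\|\nabla\omega\|\le2$, which equals $1$ for $\|\theta\|\le1$ and $0$ for $\|\theta\|\ge2$.

\begin{lemma}\label{lem:one}
Consider the square loss and finitely many sources $\D_w$ with labels $y_w(x)\in\{\pm1\}$. Let $q:\X\to\R^p$ satisfy $\|q(x)\|\le1$. Suppose that the origin and the vectors $a_w=\E_{\D_w}[yq(x)]$ are at pairwise distance at least $\Delta$. Then there is a model with $C_f\le6$ on which one step from an unbiased initialization, with $\tau=\Delta/4$, ensures zero error on every $\D_w$.
\end{lemma}

\begin{proof}
Take $\theta_0=0$, $\eta=1/\tau$ and
\[
f_\theta(x)=\omega(\theta)\ip\theta{q(x)}+\sum_w\omega(\theta-a_w/\tau)\,y_w(x).
\]
The centers are at least $4$ apart, so at most one term is active. Hence $|f|\le2$ and $\|\nabla f\|\le5$. The gradient of the loss at $0$ is $-a_w$. Thus $\|\theta_1-a_w/\tau\|\le1$ and $f_{\theta_1}=y_w$.
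\end{proof}

\begin{lemma}\label{lem:seq}
Let $(\D_w)_{w\in W}$ be a finite problem, with predictors $h_w$ bounded by $U$. Let $u_*\in\R$ and $q_1,\dots,q_n:\X\to[-1,1]$, and put $a_t(w)=-\E_{\D_w}[\ell'(u_*,y)q_t(x)]$. Assume that:
\begin{enumerate}
\item $-\E_{\D_w}\ell'(u_*,y)=\mu\ne0$ for all $w$;
\item $|a_t(w)|\le1$, and for each $t$ any two distinct values $a_t(w)$ differ by at least $\Delta\in(0,1]$;
\item the sequence $(a_1(w),\dots,a_n(w))$ determines $w$.
\end{enumerate}
Then there is a model with $p=O(\log((n+1)|W|))$, and with $C_f$ bounded in terms of $H,U,u_*,\mu$ alone, on which $n+1$ steps with $\tau=\Delta/16$ on $\D_w$ output $h_w$.
\end{lemma}

\begin{proof}
The parameters store the answers received so far. A quadratic term in the model prevents errors from accumulating.

Consider the tree of all prefixes $\mathbf a=(a_1(w),\dots,a_t(w))$ with $0\le t\le n$, and add a formal parent of its root. Give its nodes addresses $o_{\mathbf a}$ in the unit ball of $\{0\}\times\R^{p-1}$, at pairwise distance at least $1/2$. By the volume bound, $2^{p-1}\ge(n+1)|W|+1$ suffices. Write $o_w$ for the address of the full sequence of $w$, and $\iota$ for the first basis vector.

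Put $\Gamma=1+4/|\mu|$, $\eta=\min\{1,1/(2H\Gamma^2)\}$ and $q_{n+1}=0$, so that $a_{n+1}=0$. For a prefix $\mathbf a$ of length $t$, with parent $\mathbf a^-$ and last entry $a$ (where $a=0$ at the root), define
\[
c_{\mathbf a}=\eta(o_{\mathbf a^-}+a\iota),\qquad
F_{\mathbf a}(\theta,x)=\ip{\theta-c_{\mathbf a}}{\iota}\,q_{t+1}(x)-\frac{\|\theta-\eta o_{\mathbf a}\|^2-\|c_{\mathbf a}-\eta o_{\mathbf a}\|^2}{2\eta\mu}.
\]
On the ball $\|\theta-c_{\mathbf a}\|\le4\eta\tau$ we have $\|\theta-\eta o_{\mathbf a}\|\le4\eta$. So there $\|\nabla F_{\mathbf a}\|\le\Gamma$ and $|F_{\mathbf a}|\le\Gamma\|\theta-c_{\mathbf a}\|$. The model is
\[
f_\theta(x)=u_*+\sum_{\mathbf a}\omega\Big(\frac{\theta-c_{\mathbf a}}{2\eta\tau}\Big)F_{\mathbf a}(\theta,x)+\sum_w\omega\Big(\frac{\theta-\eta o_w}{\eta/8}\Big)\big(h_w(x)-u_*\big).
\]
Centers of siblings are at least $\eta\Delta\ge8\eta\tau$ apart. Any other two centers involve different addresses and are at least $\eta/2$ apart, while every support has radius at most $\eta/4$. So at most one summand is active. Hence $\|\nabla f\|\le\max\{5\Gamma,\,16(U+|u_*|)/\eta\}$ and $|f|\le|u_*|+\Gamma+U$, which bounds $C_f$.

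Start at the center of the root. Suppose that $\|\theta_t-c_{\mathbf a}\|\le2\eta\tau$, where $\mathbf a$ is the prefix of length $t$ for $w$. At this point $f=u_*+F_{\mathbf a}$ and $\nabla f=\nabla F_{\mathbf a}$. Replacing $\ell'(f,y)$ by $\ell'(u_*,y)$ changes the gradient of the loss by at most $2H\Gamma^2\eta\tau\le\tau$. After this replacement the gradient is
\[
\E_{\D_w}\big[\ell'(u_*,y)\nabla F_{\mathbf a}\big]=-a_{t+1}(w)\,\iota+(\theta_t-\eta o_{\mathbf a})/\eta .
\]
So $\theta_{t+1}$ is within $2\eta\tau$ of $\eta(o_{\mathbf a}+a_{t+1}(w)\iota)$. For $t<n$ this is the center of the next prefix. For $t=n$ it is $\eta o_w$, and $2\eta\tau\le\eta/8$ gives $f_{\theta_{n+1}}=h_w$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:gd}]
For the sign problem take $q(x)=z/\sqrt k$. Then $a_w=\alpha_Nw/\sqrt k$, and Lemma~\ref{lem:one} applies with $\Delta=\alpha_N$.

For the search problem let the $q_t$ be the $km$ coordinates of $z$, and take $u_*=-1$ and $h_w=y_w$. Then $\mu=\E[1+y]=1$. The answer $\E[(1+y)z_{i,j}]$ is $\alpha_N$ if $j=w_i$, and $0$ otherwise. So Lemma~\ref{lem:seq} applies with $\Delta=\alpha_N$.
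\end{proof}

\section{Bounds on the Edge of Kernel Methods}\label{app:ker}

\begin{lemma}\label{lem:bessel}
Let $(R_w)_{w\in W}$ be orthogonal functions of norm at most $G$. Let $P_V$ be the orthogonal projection on a space $V$ of dimension at most $d$, and let $h_w\in\F(K,B)$. Then
\[
\frac1{|W|}\sum_w\|P_VR_w\|^2\le\frac{dG^2}{|W|},\qquad
\frac1{|W|}\sum_w\ip{h_w}{R_w}\le\frac{BG}{\sqrt{|W|}} .
\]
\end{lemma}

\begin{proof}
Bessel's inequality gives $\sum_w\ip e{R_w}^2\le G^2\|e\|^2$ for every function $e$. Summing over an orthonormal basis of $V$ proves the first bound. Summing over the coordinates of the feature map $\phi$ gives $\sum_w\|\E[\phi R_w]\|^2\le G^2R_K^2$. Since $\ip{h_w}{R_w}\le(B/R_K)\|\E[\phi R_w]\|$, the second bound follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:ker}]
Write $S_w=\E[y_w\mid z]$ and $R_w=y_w-S_w$. Distinct non-constant parities are pairwise independent. So $y_w$ and $y_{w'}$ are independent given $z$ when $w\ne w'$. The $R_w$ are therefore orthogonal, and they have norm at most $1$.

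The quantity $\|S_w\|^2$ is the Fourier weight of majority on subsets of its first $k$ coordinates. Majority is symmetric and has mean zero. For each $j\ge1$, at most a fraction $k/N$ of the $j$-subsets of $[N]$ lie in $[k]$. Hence $\|S_w\|^2\le k/N$. The best edge in a space $V$ is
\begin{equation}\label{eq:split}
\tfrac12\|P_Vy_w\|^2\le\|P_VS_w\|^2+\|P_VR_w\|^2\le k/N+\|P_VR_w\|^2 .
\end{equation}
Also, the edge of any $h$ is $\ip h{S_w}-\frac12\|h\|^2+\ip h{R_w}\le k/(2N)+\ip h{R_w}$. Lemma~\ref{lem:bessel} gives both bounds.
\end{proof}

For the search problem, the rank bound improves when $d<m$. Identify $W$ with $\mathbb Z_m^k$ and split it into cosets of the diagonal. Within a coset, the $m$ functions $S_w$ have mean zero and depend on disjoint coordinates, so they are orthogonal. Applying Lemma~\ref{lem:bessel} to them as well, \eqref{eq:split} bounds the average edge at rank $d$ by
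\begin{equation}\label{eq:small}
\frac{kd}{Nm}+\frac d{m^k}.
\end{equation}

\end{document}
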